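# Exponential Width Lower Bounds for Annealing Dense Associative Memory from the Root of the Saddle Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Thériault and Tantari showed that, at low enough temperature, the solutions of narrow dense associative memories (DAMs) reappear as saddles of wider ones. One can try to descend this hierarchy by annealing a wide network or by growing a narrow one. We prove that the two methods can need exponentially different widths. We study gradient flow in the single-class model with a fixed hidden-unit prior and no uniform background term, and we start annealing from random memories sufficiently concentrated around the mean direction of the data. Let $q$ be the smallest pattern frequency. For three patterns on a circle, annealing needs $\exp(q^{-1+o(1)})$ hidden units, even if the schedule adapts to the weights and reheats at will. The exponent is sharp, since $\exp(O(1/q))$ units suffice for every separated dataset. An idealized form of splitting steepest descent needs only $O(q^{-2})$. We also construct $n$ nearly orthogonal patterns for which, with high probability, no schedule below a prescribed inverse temperature ever stores more than 1% of the data at any width up to $\exp(n^{\gamma})$, for fixed $\gamma<1/4$. Splitting stores all of them with $O(n^2)$ units.

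## 1 Introduction

A wide neural network contains the stationary points of narrower ones [1]. In dense associative memory (DAM) [2], this structure is visible during training, as the memories start together and then separate along a tree [3]. Thériault and Tantari (T & T) [4] studied it in a DAM derived from a Boltzmann machine. Their *saddle-point hierarchy principle* says that duplicating a hidden unit responsible for several patterns creates a saddle when the inverse temperature $\beta$ is large.

T & T also propose two improvements to training. The first is a regularizer that controls the growth of $\beta$ and serves as an annealing schedule. The second is to grow the network by splitting steepest descent [5]. On MNIST, a wide network started near the root of the tree traces much the same tree as a growing one. It is therefore natural to hope that the principle can be strengthened to say that a sufficiently wide and well-annealed DAM descends the whole hierarchy by itself. We show that, for gradient flow in the single-class model, this requires exponential width in the worst case, whatever the schedule.

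Several earlier works point to the difficulty. Rose, Gurewitz and Fox observed that deterministic annealing depends on how coincident centers are shared among clusters, and they introduced mass-constrained annealing to remove this dependence [6, 7]. Misallocated centers also cause bad local optima in Gaussian mixtures of matched size [8]. For well-separated mixtures with optimized weights and initialization from the data, logarithmic overparameterization repairs the problem [9].

The closest lower bound is that of Zhang et al. [10], in which one component wins a race and suppresses the others. It holds at fixed temperature, for widths up to a small power of the dimension, and for an exponentially long but finite time. Wang et al. [11] find suboptimal limits with arbitrarily many particles, also at fixed temperature. For network growth, Wu et al. [12] bound the width used by signed splitting and compare it with known sufficient widths for ordinary training. We know of no earlier width lower bound that holds against all temperature schedules, nor of an exponential separation between annealing and splitting.

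Section 2 defines the model and the two training methods. Section 3.1 gives the lower bound, Section 3.2 shows that its exponent is sharp, and Section 3.3 bounds the width used by splitting. The proofs are in Appendices A to E.

## 2 Model

### 2.1 A DAM with one class

A dataset consists of $n\ge2$ distinct patterns $x\in S^{N-1}$ with frequencies $q_x>0$ summing to one. We write $q=\min_xq_x$. The dataset is *separated* if $|x\cdot x'|\le0.9$ for all distinct patterns.

We take the model of [4] with one class and no uniform background term. Its class weights are then fixed by the hidden-unit prior $p_\mu>0$, and only the memories $w^1,\dots,w^P\in S^{N-1}$ are trained. The loss is $-\beta F+\log\Omega_N(\beta)$, where $\Omega_N$ is the von Mises–Fisher (vMF) normalization constant and
$$F(w)=\frac1\beta\sum_xq_x\log\sum_\mu p_\mu e^{\beta w^\mu\cdot x}\in[-1,1].$$
A pattern $x$ is *stored* if $w^\mu\cdot x\ge0.99$ for some $\mu$. In a separated dataset, a memory stores at most one pattern.

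Define
$$r_\mu(x)=\frac{p_\mu e^{\beta w^\mu\cdot x}}{\sum_\nu p_\nu e^{\beta w^\nu\cdot x}},\qquad G^\mu=\sum_xq_xr_\mu(x)\,x,\qquad\lambda_\mu=G^\mu\cdot w^\mu,$$
so that $\sum_\mu|\lambda_\mu|\le1$. After a change of time that absorbs the learning rate and a factor $\beta$, the gradient flow of the loss is
$$\dot w^\mu=V^\mu:=G^\mu-\lambda_\mu w^\mu.\tag1$$
The Hessian of $F$ on the product of spheres is
$$H[\xi]=\beta\sum_xq_x\operatorname{Var}_{\mu\sim r(x)}(\xi^\mu\cdot x)-\sum_\mu\lambda_\mu|\xi^\mu|^2.\tag2$$
A point is *second-order stationary* if $V=0$ and $H\le0$. The *root* of the hierarchy is the direction of $\sum_xq_xx$, which is the optimal memory for $P=1$.

### 2.2 Two ways to descend the hierarchy

**Annealing.** Fix $P$ and set $p_\mu=1/P$. Draw the memories independently from a vMF distribution of concentration $k$ centered on the root, as in the learning-tree experiment of [4]. Then run Eq. (1) with a *schedule*, meaning any measurable, locally bounded function $\beta(t)\ge0$.

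Our lower bound holds simultaneously over schedules, so it covers rules that depend on the weights. One such rule is T & T's regularizer, with parameter $\varsigma<1$ and $\beta\ge0$ trained by gradient flow. It moves the memories according to Eq. (1) at inverse temperature $\varsigma\beta(t)$. This schedule is bounded, because the $\beta$-derivative of their effective loss is at least $(\log\Omega_N)'(\beta)-\varsigma$, which is positive for large $\beta$.

**Splitting.** Fix $\beta$, start with one unit at a second-order stationary point, and repeat the following round.

1. Find the unit $\mu$ and the unit vector $u\perp w^\mu$ that maximize $\beta\sum_xq_xr_\mu(x)(u\cdot x)^2-\lambda_\mu$. Stop if the maximum is not positive.
2. Replace $\mu$ by two copies with prior $p_\mu/2$. Move them equally along $\pm u$ by a small step that lowers the loss.
3. Run Eq. (1) to its limit. If that limit is not second-order stationary, continue by any descent method to a point that is.

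This is Algorithm 1 of [4] with one split per round and with minimization run to completion. Step 1 selects the most negative eigenvalue of the splitting matrices.

## 3 Theoretical results

### 3.1 Only one memory escapes

Let $a>0$ be small, let $s=a/\log(1/a)$, and let $K\ge a^{-4}$ be an integer. Take orthonormal vectors $e_0,e_1\in\mathbb R^{K+2}$. In their orthogonal complement, let $u_0,\dots,u_K$ be the unit vertices of a regular simplex centered at zero. Our datasets have three parts:

- an *anchor* $e_0$, of frequency $\delta$;
- finitely many *decoys* $\cos\alpha\,e_0+\sin\alpha\,e_1$ with $\alpha\in[\pi/3,\pi/2]$, whose frequencies $a_\alpha$ sum to $a$;
- equally frequent *rare patterns* $-se_0+\sqrt{1-s^2}\,u_i$, of total frequency $b=1-\delta-a$.

We allow $b=0$. The rare patterns are then omitted, and the dimension can be any $N\ge2$.

**Theorem 1.** *Fix $\delta_0\in(0,1)$ and $\varepsilon\in(0,1/4)$. There are $a_0,C>0$ with the following property. Take such a dataset with $\delta\ge\delta_0$ and $a\le a_0$, a width $2\le P\le\exp(a^{-1+4\varepsilon})$, and any $\beta_{\max}<\infty$. Let $k$ be sufficiently large in terms of these choices. With probability at least $1-Ca^{2\varepsilon}$ over the initialization, for every schedule bounded by $\beta_{\max}$ and at every time:*

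1. *all memories but one are within distance $2a^{1-\varepsilon}$ of the anchor;*
2. *no memory has overlap larger than $2s$ with a rare pattern.*

*If $N=2$, the restriction to schedules bounded by $\beta_{\max}$ can be dropped.*

The mechanism is as follows. The root becomes unstable at $\beta$ of order $1/a$, and the decoys pull the memories apart. Their pull is convex in the position of a memory, so the most advanced memory increases its lead and escapes alone. Once away from the anchor, it has a larger overlap than all other memories with every decoy and every rare pattern.

At high temperature, these patterns are too weak to dislodge a second memory. At low temperature, the escaped memory takes nearly all the responsibility for them. Below exponential width, there is no useful temperature in between. The main work in Appendices A to C is to find a region that no sequence of heating and cooling can leave.

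Two choices of dataset give the lower bounds. In both, $k$ is sufficiently large as in Theorem 1.

**Corollary 2.**

*(a) Place three patterns on the circle at angles $0,\pi/3,\pi/2$, with frequencies $1-2q,q,q$. Fix $\gamma<1$ and let $2\le P\le\exp(q^{-\gamma})$. With probability $1-o(1)$ as $q\to0$, no schedule ever stores all three at once.*

*(b) Fix $\delta\in(0,1)$ and $\gamma<1/4$. There are datasets of $n$ patterns, with pairwise overlaps $o(1)$ and $q=\Theta(1/n)$, such that the following holds for $2\le P\le\exp(n^\gamma)$ and any $\beta_{\max}$. With probability $1-o(1)$ as $n\to\infty$, there are $n-2$ patterns, of total frequency $1-\delta-o(1)$, that no schedule bounded by $\beta_{\max}$ ever stores.*

*Proof.* For (a), take $b=0$, $a=2q$ and $1-4\varepsilon>\gamma$. One memory cannot store both decoys. For (b), take $K=n-3$, $a=K^{-1/4}$, the single decoy $e_1$, and $1/4-\varepsilon>\gamma$. All overlaps between distinct patterns are then at most $s$ in absolute value. ∎

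### 3.2 Exponential width is enough

**Theorem 3.** *For a separated dataset, let $\beta=202/q$, $P\ge2e^{404/q}$ and $p_\mu=1/P$. From almost every initialization, Eq. (1) converges to a network that stores every pattern.*

The proof is in Appendix D. Together with Corollary 2(a), it shows that the worst-case width needed to store a separated dataset by annealing from the root is $\exp(q^{-1+o(1)})$.

### 3.3 Polynomial width with splitting

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for every separated dataset and every $\beta\ge202/q$. With splitting steps of length at most $c/\beta$, the procedure of Section 2.2 reaches a network that stores every pattern and has at most $Cq^{-2}$ units.*

The proof is in Appendix E. The splitting steps may be arbitrarily small, so the advantage over annealing does not come from larger perturbations. It comes from creating a duplicate where one is needed. On the datasets of Corollary 2(b), splitting succeeds with $O(n^2)$ units at $\beta=O(n)$.

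## 4 Conclusion

A wide DAM contains the saddle hierarchy, but gradient flow started at the root can send just one memory into a branch that holds nearly all the data. In the setting we study, no temperature schedule prevents this below exponential width. The benefit of splitting is therefore not limited to speed: it can reduce the required width from exponential to polynomial.

The lower bound does not cover initialization uniformly on the sphere or at data points, momentum, minibatch noise, several classes, or the uniform background term. It also keeps the prior fixed, as T & T do. Training the prior would be a natural next case, since free weights remove the bad population optima of univariate Gaussian mixtures [13]. We do not claim that the exponent $1/4$ in Corollary 2(b) or the exponent $2$ in Theorem 4 is optimal.

## Appendix A. Planar dynamics and basic estimates

Set
$$\Lambda=a^{-1+4\varepsilon}\ge\log P,\quad g=a^{1-2\varepsilon},\quad W=a^{1-\varepsilon},\quad m=\lceil3/\varepsilon\rceil,\quad\ell=M_1a.$$
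We choose $M_1$ large in terms of $\delta_0$ and $m$, then a constant $M_2$ large in terms of $M_1$, and finally $a$ small. In Appendices A to C, the constants $c,C$ and all asymptotics as $a\to0$ depend only on $\delta_0,\varepsilon$. Starred constants may also depend on the dataset, $P$ and $\beta_{\max}$. We have
$$s=o(a),\quad\ell=o(g),\quad\Lambda W=o(1),\quad\Lambda W^2=o(s),\quad\Lambda/(Ksa)=o(a).\tag3$$

Write $w^\mu=\sqrt{1-|y_\mu|^2}\,(\cos\theta_\mu\,e_0+\sin\theta_\mu\,e_1)+y_\mu$ with $y_\mu\perp e_0,e_1$. Let $\rho_0,\rho_\alpha,\rho_*$ be the functions of $\theta$ proportional to $e^{\beta\cos\theta}$, $e^{\beta\cos(\alpha-\theta)}$ and $e^{-\beta s\cos\theta}$, each normalized to sum to one over the current angles $\theta_\mu$. Derivatives in $\theta$ keep these normalizations fixed.

When all $y_\mu$ vanish, Eq. (1) becomes the *planar flow* $\dot\theta_\mu=v(\theta_\mu)$, where $v=A-S+T$ and
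$$A=\sum_\alpha a_\alpha\rho_\alpha\sin(\alpha-\theta),\qquad S=\delta\rho_0\sin\theta,\qquad T=sb\rho_*\sin\theta.$$

Call the unit with the largest initial angle the *leader*, and label it $1$. The others form the *pack*, with extreme angles $\theta_-\le\theta_+$. Define
$$h=\theta_1-\theta_+,\qquad\bar h=\min(h,\tfrac12),\qquad D=\theta_+-\theta_-,$$
$$\psi_1=D+D^2/\ell,\qquad\psi_2=\ell\,\max(\theta_+/\ell-1,0)^m,\qquad\Phi=\max(\psi_1,\psi_2)/\bar h.$$
We work in the region
$$\mathcal R:\qquad0\le\theta_-\le\ell,\qquad a/4\le\theta_1\le7\pi/12,\qquad h>0,\qquad\Phi\le2/g.$$
There, $\psi_2\le1/g$ gives $\theta_+\le\ell(1+a^{-2/m})\le W$.

**Order of the responsibilities.** For two units at angles $\theta<\theta'$,
$$\cos(\alpha-\theta')-\cos(\alpha-\theta)=2\sin\Big(\alpha-\frac{\theta+\theta'}2\Big)\sin\frac{\theta'-\theta}2\ge c(\theta'-\theta)\ge s(\cos\theta-\cos\theta').$$
Thus $\rho_\alpha$ and $\rho_*$ increase along the units, $\rho_0$ decreases, and
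$$\rho_0(\theta_1)\le\tfrac1P\le\rho_*(\theta_1)\le\rho_\alpha(\theta_1),\qquad\rho_\alpha(\theta_-),\rho_*(\theta_-)\le\tfrac1P\le\rho_0(\theta_-).\tag4$$
Each $\log\rho$ is $\beta$-Lipschitz, so on the pack
$$\rho_\alpha,\rho_*\le e^{2\beta D}\rho_0.\tag5$$

**A distant leader.** If $h\ge1/2$, then on the pack, for every $\beta$,
$$\rho_\alpha\le e^2\rho_0,\qquad\rho_*\le2\rho_0,\qquad\beta\rho_*\le C(\Lambda/s)\rho_0.\tag6$$
Indeed, on the pack we have
$$\rho_0\ge e^{-\beta W^2}/P,\qquad\rho_\alpha\le e^{-c\beta},\qquad\rho_*\le\min\big(e^{\beta W^2}/P,\ e^{-\beta s/10}\big).$$
The first claim follows from (5) if $\beta\le1/W$, and from $\Lambda W=o(1)$ otherwise. If $\beta\le40\Lambda/s$, then $\rho_*/\rho_0\le e^{2\beta W^2}\le2$. If $\beta\ge40\Lambda/s$, then $\rho_*/\rho_0\le e^{\Lambda+\beta W^2-\beta s/10}\le e^{-\beta s/40}$. This gives the other two claims.

**A nearby leader.** If $h<1/2$, then $\alpha-\theta\in[\pi/6,\pi/2]$ for $\theta\in[0,\theta_1]$. Differentiation gives, on this interval,
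$$(\beta/2-2)A\le A'\le\beta A,\qquad A''\ge(\beta^2/4-3\beta-1)A.\tag7$$
Let $[f]_{\rm top}$ and $[f]_{\rm pack}$ be the difference quotients of $f$ on $[\theta_+,\theta_1]$ and $[\theta_-,\theta_+]$. Put $I=[A]_{\rm top}$. Integrating (7) and using (4), we get
$$I\ge(\beta/2-2)A(\theta_+),\qquad A(\theta_1)\ge\tfrac a2\min_\alpha\rho_\alpha(\theta_1)\ge\tfrac a2\rho_*(\theta_1),\tag8$$
$$I\ge A(\theta_1)\frac{1-e^{-\beta h/4}}h\ge A(\theta_1)\min\Big(\frac\beta8,\frac1{2h}\Big)\quad\text{if }\beta\ge8.\tag9$$
Since $T$ increases and $\rho_0$ decreases on this interval,
$$[v]_{\rm top}\ge I-\delta\rho_0(\theta_1).\tag{10}$$

## Appendix B. The leader keeps its lead

**Lemma 5.** *At a point of $\mathcal R$ with $\Phi\ge1/g$, let $\psi_j=\max(\psi_1,\psi_2)$. For every $\beta\ge0$, the derivative of $\log(\psi_j/\bar h)$ along the planar flow is at most zero. Here the derivative of $\bar h$ is taken to be zero when $h\ge1/2$.*

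*Proof for $j=2$.* Since $\psi_2\ge\psi_1\ge\theta_+-\ell>0$, we have $\theta_+\ge2\ell$. The derivative of $\log\psi_2$ is $mv(\theta_+)/(\theta_+-\ell)$. If $h\ge1/2$, then (6) gives
$$v(\theta_+)\le(e^2a+2s-\delta\sin2\ell)\,\rho_0(\theta_+)<0.$$

If $h<1/2$, the derivative of $\log\psi_2$ is at most $2mA/\theta_++2ms\rho_*-2\delta\rho_0$, evaluated at $\theta_+$. By (10), it suffices to prove
$$2mA(\theta_+)/\theta_++2ms\rho_*(\theta_+)\le I+\delta\rho_0(\theta_+).$$
If $\beta\theta_+\ge16m$, the first term on the left is at most $I/2$ by (8), and the second is $o(I)$ by (8) and (9). Otherwise $\beta D\le16m$. Then (5) and (8) bound the left side minus $I$ by
$$e^{32m}(m/M_1+2ms+2a)\,\rho_0(\theta_+)\le\delta\rho_0(\theta_+).$$

*Proof for $j=1$.* Since $D\le\theta_+$ and $m\ge3$, the inequality $\psi_1\ge\psi_2$ forces $\theta_+\le4\ell$. Hence $D\le\psi_1\le5D$, and
$$gD/2\le h\le5gD,\qquad\theta_1\le5\ell.$$
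Put $\chi=D/(\ell+D)$, so that $D/(5\ell)\le\chi\le\min(1,D/\ell)$. The claim is $J(v)\ge0$, where
$$J(f)=[f]_{\rm top}-(1+\chi)[f]_{\rm pack}.$$
On $[\theta_-,\theta_1]$, the cosine varies by at most $10\ell D\le h/2$. We consider three cases.

*(i) $\beta D\ge M_2$.* At every unit,
$$\rho_0\le\min\big(1,e^{\beta h/2}/P\big)\le\frac2{1+Pe^{-\beta h/2}}\le2\rho_\alpha(\theta_1).$$
By (8), both $\rho_0$ and $\rho_*$ are at most $4A(\theta_1)/a$ at every unit. Therefore $|v|\le CA(\theta_1)$ at every unit, and $\delta\rho_0(\theta_1)\le CA(\theta_1)/D$, with $C$ depending only on $M_1$. Equations (9) and (10) now give
$$J(v)\ge\frac{A(\theta_1)}D\Big[\min\Big(\frac{M_2}8,\frac1{10g}\Big)-C\Big]>0.$$

In the remaining two cases $\beta D\le M_2$, so $P\rho_0$ and $P\rho_*$ are $1+o(1)$ on $[\theta_-,\theta_1]$. For $U=T-S$, we compute
$$U'=-\delta\rho_0(\cos\theta-\beta\sin^2\theta)+sb\rho_*(\cos\theta+\beta s\sin^2\theta)\le\frac{-\delta/2+C\beta a^2}P,$$
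$$U''\ge-\delta\rho_0\beta^2\sin^3\theta-T\ge-\frac{C(\beta^2a^3+a^2)}P.$$
For smooth $f$, we have $[f]_{\rm top}-[f]_{\rm pack}=\tfrac12(h+D)f''(\theta)$ at some $\theta$ in the interval. Since $Da^2=o(\chi)$, it follows that
$$PJ(U)\ge\delta\chi/3-C\beta a^2(\chi+a\beta D).\tag{11}$$

*(ii) $\beta D\le M_2$ and $\beta\ge32/\ell$.* Here $\chi\le\beta D/32$, so (11) gives $PJ(U)\ge-C\beta^2a^2D$. By (7), $A''\ge\beta A'/8>0$. Thus
$$[A]_{\rm pack}\le A'(\theta_+)\frac{1-e^{-\beta D/8}}{\beta D/8}\le\frac I{1+\beta D/16},$$
and $J(A)\ge c\beta DI$. As $\beta h=o(1)$, Eqs. (4), (8) and (9) give $I\ge\beta a/(16P)$. Hence $PJ(v)\ge(c-Ca)\beta^2aD>0$.

*(iii) $\beta D\le M_2$ and $\beta\le32/\ell$.* Here $\beta D\le160\chi$ and $\beta a^2=o(1)$, so (11) gives $PJ(U)\ge\delta\chi/4$. Also $\beta\theta_1\le160$, so $PA\le e^{160}a$ on the interval. By (7), $A''\ge-10A$ and $A'\le\beta A$. Therefore
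$$PJ(A)\ge-e^{160}a(10D+\chi\beta)\ge-e^{160}(50a\ell+32/M_1)\chi\ge-\delta\chi/4.\qquad∎$$

## Appendix C. Transverse stability and proof of Theorem 1

Define
$$Y=\max_\mu\frac{|y_\mu|}{1+\cos\theta_\mu},\qquad Q=Y^2/\bar h.$$
All quantities below are locally Lipschitz in time, and differential inequalities hold almost everywhere. The derivative of a maximum or minimum is then that of an index attaining it.

**Lemma 6.** *There are $c_*,C_*,Q_*>0$ such that, in $\mathcal R$ with $Q\le Q_*$ and $\beta\le\beta_{\max}$, Eq. (1) satisfies $|\dot\theta_\mu-v(\theta_\mu)|\le C_*Y^2$ and $\dot Q\le-c_*Q$.*

*Proof.* Put $\bar y=\sum_\nu\rho_*(\theta_\nu)y_\nu$. Up to an error $O_*(Y^2)$, the responsibility of unit $\mu$ for rare pattern $i$ is
$$\rho_*(\theta_\mu)\big[1+\beta\sqrt{1-s^2}\,u_i\cdot(y_\mu-\bar y)\big].$$
The other responsibilities have no linear term in $y$. The $u_i$ have mean zero and second moment $\mathrm{Id}/K$. This proves the first claim, and also gives
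$$\dot y_\mu=\frac{b\beta(1-s^2)}K\rho_*(\theta_\mu)(y_\mu-\bar y)-\lambda(\theta_\mu)y_\mu+O_*(Y^2),$$
where $\lambda=(\delta\rho_0-sb\rho_*)\cos\theta+\sum_\alpha a_\alpha\rho_\alpha\cos(\alpha-\theta)$. The denominator in $Y$ changes the contraction rate from $\lambda$ to
$$\lambda-v\tan\frac\theta2=\delta\rho_0-sb\rho_*+\Gamma,\qquad\Gamma=\sum_\alpha a_\alpha\rho_\alpha\frac{\cos(\alpha-\theta/2)}{\cos(\theta/2)}\ge0.$$
We have $|y_\mu-\bar y|\le4(1-\rho_*(\theta_\mu))Y$ and $1+\cos\theta_\mu\ge2/3$. At a unit attaining $Y$, it follows that
$$\dot Y\le\big[E_\mu-\delta\rho_0(\theta_\mu)-\Gamma(\theta_\mu)\big]Y+C_*Y^2,\qquad E_\mu=\rho_*(\theta_\mu)\Big[s+\frac{6\beta}K\big(1-\rho_*(\theta_\mu)\big)\Big].$$

To bound $E_\mu$, let $d=\cos\theta_+-\cos\theta_1$. Since $\theta_1\ge a/4$, we have $d\ge a\bar h/12$. On the pack $\rho_*\le\rho_*(\theta_1)e^{-\beta sd}$, while $1-\rho_*(\theta_1)\le Pe^{-\beta sd}$. So at every unit
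$$\beta\rho_*(1-\rho_*)\le\rho_*(\theta_1)\,\beta\min(1,e^{\Lambda-\beta sd})\le\rho_*(\theta_1)\min\big(\beta,\Lambda/(sd)\big).$$
By (3),
$$E_\mu\le o(a)\,\rho_*(\theta_1)\big[1+\min(\beta,1/\bar h)\big].\tag{12}$$

We claim that, for every unit,
$$2\big[E_\mu-\delta\rho_0(\theta_\mu)-\Gamma(\theta_\mu)\big]-\mathbf 1_{h<1/2}\,[v]_{\rm top}\le-\tfrac12\delta\rho_0(\theta_1).\tag{13}$$
Recall that $\rho_0(\theta_\mu)\ge\rho_0(\theta_1)$. There are four cases.

- If $h<1/2$ and $\beta\ge8$, then $2E_\mu\le I$ by (8), (9) and (12). Apply (10).
- If $h<1/2$ and $\beta\le8$, all responsibilities are within a constant factor of $1/P$, and $2E_\mu-I\le Ca/P$. Apply (10) again.
- If $h\ge1/2$ and $\mu=1$, then $\Gamma(\theta_1)\ge a\sin(1/4)\,\rho_*(\theta_1)\ge E_1$.
- If $h\ge1/2$ and $\mu\ne1$, then $E_\mu=o(\rho_0(\theta_\mu))$ by (3) and (6).

Finally, $\rho_0(\theta_1)\ge e^{-2\beta_{\max}}/P$. Thus (13) gives $\dot Q\le(-2c_*+C_*Y+C_*Q)Q$, where $Y\le\sqrt Q$. Taking $Q_*$ small finishes the proof. ∎

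**Invariance.** Suppose that initially
$$a/4<\theta_\mu<\ell\ \text{ for all }\mu,\qquad h>2gD,\qquad Q\le Q_0,\tag{14}$$
where $Q_0\le Q_*$ is a sufficiently small starred constant. Then $\Phi\le1/g$ initially. While the trajectory stays in $\mathcal R$, Lemma 6 gives $Q(t)\le Q_0e^{-c_*t}$. Also $\dot h\ge-C_*h$, so $h$ does not vanish in finite time.

When $\Phi\ge1/g$, the proof of Lemma 5 shows that $D\ge h$ if $\psi_1$ attains the maximum, and $\theta_+-\ell\ge\ell$ if $\psi_2$ does. The errors $O_*(Y^2)$ in the angular velocities therefore change the derivative of $\log\Phi$ by at most $C_*Q$. By Lemma 5,
$$\Phi(t)\le g^{-1}e^{C_*Q_0/c_*}<2/g.$$

On the other four faces of $\mathcal R$, Eq. (4) gives:

- at $\theta_-=0$, $v=A(0)>0$;
- at $\theta_-=\ell$, $v\le(a+s-\delta\sin\ell)/P<0$;
- at $\theta_1=a/4$, $v\ge a/(4P)>0$;
- at $\theta_1=7\pi/12$, $v\le(s-a\sin(\pi/12))\rho_*(\theta_1)<0$.

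These signs hold with a margin that is uniform in $\beta\le\beta_{\max}$, so they survive the errors when $Q_0$ is small. The trajectory thus stays in $\mathcal R$ under every schedule bounded by $\beta_{\max}$. Since $\theta_+\le W$ and $|y_\mu|\le2\sqrt{Q_0}$, both conclusions of Theorem 1 follow. If $N=2$, then $Y=Q=0$, and the argument applies on every finite time interval of any schedule.

**Initialization.** The root lies in the plane of $e_0,e_1$, at an angle in $(a/4,\ell)$. As $k\to\infty$, the tangent coordinates of the memories, multiplied by $\sqrt k$, converge in law to independent standard Gaussians. Hence $Y^2$ has order $k^{-1}$ and $h$ has order $k^{-1/2}$. The first and third conditions of (14) therefore hold with probability tending to one.

For the second, let $Z_\mu$ be the limiting angular coordinates. Put $Z_{-\mu}=\max_{\nu\ne\mu}Z_\nu$, $\hat Z_\mu=\max_{\nu\ne\mu}|Z_\nu|$ and $\hat Z=\max_\nu|Z_\nu|$. Up to a null event, failure implies $0<Z_\mu-Z_{-\mu}\le4g\hat Z_\mu$ for some $\mu$. A standard Gaussian $Z$ satisfies
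$$\Pr(z<Z\le z+t)\le t(1+|z|)\Pr(Z>z).$$
Conditioning on the other coordinates bounds the failure probability by
$$4g\sum_\mu\mathbb E\big[\hat Z_\mu(1+\hat Z_\mu)\mathbf 1_{Z_\mu>Z_{-\mu}}\big]\le4g\,\mathbb E\big[\hat Z(1+\hat Z)\big]\le Cg\log P\le Ca^{2\varepsilon}.$$
This proves Theorem 1. ∎

## Appendix D. Second-order stationary points and proof of Theorem 3

Let $\zeta=1-0.99^2$. Call $w^\mu$ and $x$ *aligned* if $|w^\mu\cdot x|\ge0.99$. The next lemma uses the Hessian test familiar from deterministic annealing [7].

**Lemma 7.** *Let the dataset be separated and $\beta\ge202/q$. At a second-order stationary point with any positive prior, either every pattern is stored, or some unaligned pair has $r_\mu(x)>1/2$.*

*Proof.* Suppose every unaligned pair has $r_\mu(x)\le1/2$. For such a pair, apply (2) to the unit vector that moves only $w^\mu$, toward $x$. This gives $\beta\zeta q_xr_\mu(x)(1-r_\mu(x))\le\lambda_\mu$. Since $\beta\zeta q\ge4$,
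$$0<q_xr_\mu(x)\le q\lambda_\mu/2.\tag{15}$$
Each memory is aligned with at most one pattern, because $2(0.99)^2-1>0.9$. Each therefore belongs to an unaligned pair, and $\lambda_\mu>0$.

By (15) and $nq\le1$, unaligned patterns contribute at most $\lambda_\mu/2$ to $\lambda_\mu=\sum_xq_xr_\mu(x)\,w^\mu\cdot x$. So every memory is aligned with exactly one pattern, with positive overlap. For fixed $x$, summing (15) shows that unaligned units have total responsibility at most $1/2$. Some unit is thus aligned with $x$, and it stores $x$. ∎

Under the assumptions of Theorem 3, all responsibilities are at most $e^{2\beta}/P\le1/2$. Every second-order stationary point therefore stores every pattern.

We now use two standard results. The gradient flow of an analytic function on a compact analytic Riemannian manifold converges to a stationary point [14]. For a diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [15]. Applied to the time-one map of Eq. (1), the second result shows that almost every limit is second-order stationary. ∎

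## Appendix E. Proof of Theorem 4

All constants here are absolute. Since $F\in[-1,1]$, it suffices to show that a round starting with an unstored pattern increases $F$ by at least $cq^2$.

Let $2\kappa$ be the maximum in step 1. By Lemma 7, $2\kappa\ge\beta q\zeta/2-1$, so
$$\kappa\ge\beta q\zeta/8\ge1/2.\tag{16}$$
In particular, the procedure does not stop. Let $w_0$ be the duplicated point, which is stationary. Its Hessian $H$ commutes with the exchange of the two copies. On symmetric vectors, its quadratic form is that of the narrower network, which is nonpositive. On antisymmetric vectors, (2) shows that its top eigenvalue is $\kappa$, with eigenvector $\xi=(u,-u)/\sqrt2$.

**Linearization.** Let $\Pi$ project onto the tangent space at $w_0$, and put $z=\Pi(w-w_0)$. Near $w_0$, for $|z|\le1/\beta$, we claim
$$\dot z=Hz+R,\qquad|R|\le C_1\kappa\beta|z|^2.\tag{17}$$
Indeed, $\dot z=\Pi G(w)-(\lambda_\mu(w)z^\mu)_\mu$ and $|w-w_0-z|\le|z|^2$. Let $B_t$ be the ambient Hessian of $F$ at $w_0+t(w-w_0)$, which is the variance term of (2). We have $0\le B_t\le\beta$ and $\|\Pi B_0\Pi\|\le\kappa+1\le3\kappa$.

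Along this segment, the responsibilities change by factors within $e^{\pm2\beta|w-w_0|}$. So do the variances, since $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$. Hence $\|\Pi(B_t-B_0)\Pi\|\le C\kappa\beta|z|$, and
$$\Pi G(w)=\int_0^1\Pi B_t(w-w_0)\,dt=\Pi B_0z+O(\kappa\beta|z|^2).$$
Also $|\lambda_\mu(w)-\lambda_\mu(w_0)|\le C\beta|z|$. With $\kappa\ge1/2$, this proves (17).

**Escape speed.** Take $C_1\ge1$ and $c_0=1/(16C_1)$. If the constant $c$ in the theorem is small enough, step 2 gives $z(0)=\tau\xi$ with $0<\tau\le c_0/\beta$. Put $f(t)=\tau e^{\kappa t}$. While $f\le c_0/\beta$ and $|z|\le2f$, Duhamel's formula and $\|e^{tH}\|\le e^{\kappa t}$ give
$$|z-f\xi|\le4C_1\beta f^2\le f/4.$$
This estimate therefore persists until the time $t_1$ at which $f=c_0/\beta$. At that time, by (16) and (17),
$$|V|\ge\xi\cdot\dot z\ge\tfrac34\kappa f-4C_1\kappa\beta f^2\ge\tfrac12\kappa f\ge c_0\zeta q/16.$$

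**Gain.** By (2), the Hessian of $F$ is everywhere at least $-1$. Thus $\frac d{dt}|V|^2\ge-2|V|^2$ along the flow, and
$$F(\infty)-F(t_1)=\int_{t_1}^\infty|V|^2\,dt\ge\tfrac12|V(t_1)|^2\ge cq^2.$$
No other part of the round decreases $F$. ∎
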